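\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{as}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\Norm}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\CS}{\mathrm{CS}}
\DeclareMathOperator{\diag}{diag}

\title{\bf\large Limits to Conditional Inference\\ in Adaptive Experiments with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Andrews (2023) show that in a Gaussian batched bandit with a location-invariant design, one statistic from the early batches survives conditioning on the design and improves on last-batch inference. We ask how much of this gain remains with binary outcomes. We fix $K\ge2$ arms and $T\ge3$ batches of size $n\to\infty$, with arm means within $O(n^{-1/2})$ of a common value. Under Thompson sampling with a fixed Gaussian working model, none remains. The assignment probabilities determine the success totals with probability tending to one, and no conditionally valid procedure has more local power than one-sided last-batch tests. We then study designs that see treatment contrasts rounded to multiples of $h$, conditioning on these and on the sample sizes. Under overlap and dispersion conditions that this Thompson rule satisfies, the threshold at which the gain disappears is $h=n^{-1-1/(2K-2)}$. Between this rate and $1/n$, a new leftover statistic gives valid inference, which is optimal if $K\ge3$. Between $1/n$ and $n^{-1/2}$, the original statistic is valid and optimal.
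\end{abstract}

\section{Introduction}

An experimenter runs $T$ batches of $n$ units, randomizing each unit to one of $K$ arms. The assignment probabilities $\Pi_t$ for batch $t$ may respond to earlier outcomes. The goal is a confidence set for a combination $\eta'\mu$ of the arm means. Adaptivity can invalidate the usual intervals \citep{zhang,hadad}, but an interval computed from the final batch is safe, even conditional on $\Pi_{1:T}$ and $\eta$.

\citet{ca} ask whether one can keep this conditional guarantee and still use the earlier batches. With Gaussian outcomes they find that one can, provided that the design responds only to contrasts between arms. Such a design reveals nothing about a precision-weighted sum of the early outcomes. Combining this \emph{leftover} statistic with the last batch shortens the interval, and under Thompson sampling the result is optimal. For non-Gaussian outcomes they prove that coverage is asymptotically correct when averaged against any fixed, suitably continuous function of the design.

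This paper examines whether that guarantee can be strengthened to coverage given the design that actually occurred, for their interval or for any other that improves on the last batch. We work with binary outcomes, which are common in applications and are the case that Chen and Andrews simulate. The numbers $K\ge2$ and $T\ge3$ are fixed, and the arm means differ by $O(n^{-1/2})$. We measure performance by local power against one-sided alternatives.

Our first result is a lower bound. Under their leading example, Gaussian Thompson sampling with a fixed working variance, last-batch inference is optimal among all procedures that are asymptotically valid given $(\Pi_{1:T},\eta)$. The reason is arithmetic. If two arms have $101$ and $99$ units, a nonzero difference $S_1/101-S_2/99$ determines both $S_1$ and $S_2$. A rule can therefore use only contrasts and still disclose the levels. For $K\ge3$ the bound extends to Beta--Bernoulli Thompson sampling and to estimated variances, under overlap, if we also condition on the sample sizes. It then holds even if the probabilities are rounded with error $o(n^{-K/(2K-2)})$.

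Our second result locates the precision at which the information is lost. Suppose that the design sees the contrasts rounded to multiples of $h$, and that we condition on everything it sees. The success totals have about $n^{K/2}$ likely values, while the rounded contrasts have about $(\sqrt n h)^{-(K-1)}$. These numbers agree at
\[
h_n^\star=n^{-1-1/(2K-2)}.
\]
Under overlap and a dispersion condition on the sample sizes, we show that this is the true threshold, and that the optimal procedure changes once more at $h=1/n$:
\begin{center}
\begin{tabular}{ll}
\hline
Precision & Optimal conditional inference uses\\
\hline
$n^{-1}\ll h\ll n^{-1/2}$ & the last batch and the Chen--Andrews statistic\\
$h_n^\star\ll h\ll n^{-1}$ & the last batch and a new, noisier statistic (for $K\ge3$)\\
$h\ll h_n^\star$ & the last batch alone\\
\hline
\end{tabular}
\end{center}
The new statistic is also valid for $K=2$, so $h_n^\star$ is sharp for every $K$. In the last two rows we also find the limit law of the conditional coverage of the Chen--Andrews interval under Gaussian Thompson sampling. For a single arm mean, this limit is random and can be arbitrarily close to zero.

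Some of the underlying ideas are old. Weak convergence need not pass to conditional laws \citep{sweeting}. Exact conditioning can be degenerate for discrete data, and approximate conditioning is a known remedy \citep{pierce}. For adaptive trials with binary outcomes, \citet{wei} and \citet{lane} study the effect of conditioning on the final sample sizes. In selective inference, \citet{fithian} show that data splitting is typically inadmissible in exponential families, and \citet{freidling} recover the unused information in adaptive experiments through randomization tests. \citet{kl} and \citet{hoff} prove that conditional intervals can have infinite expected length in Gaussian selection problems. Work on limit experiments for batched bandits \citep{hp,adusumilli} describes unconditional laws. To our knowledge, none of this work gives the conditional power envelope of a batched design with discrete outcomes, or the threshold $h_n^\star$.

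Section~\ref{sec:setup} sets out the model and the optimality criterion. Section~\ref{sec:ts} gives the lower bound for Thompson sampling. Section~\ref{sec:round} treats rounded contrasts. All proofs are in the appendix.

\section{Problem setup}\label{sec:setup}

Fix $K\ge2$ and $T\ge3$, and put $d=K-1$. The $n$ units in batch $t$ are assigned independently with probability vector $\Pi_t$. This vector is a function of the earlier batches, and $\Pi_1=\one/K$, where $\one$ is the vector of ones. Outcomes on arm $k$ are independent Bernoulli$(\mu_k)$, with
\[
\mu=p\one+\theta/\sqrt n,\qquad \theta\in\R^K,
\]
for a fixed $p\in(0,1)$. We write $\sigma^2=p(1-p)$ and let $\P_\theta$ be the law of the data. Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$.

Let the vectors $m_t$ and $Y_t$ count the units and the successes on each arm in batch $t$. Products and ratios of vectors are coordinatewise unless a transpose appears, and $0/0=0$. The cumulative counts, means, and contrasts are
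\[
N_t=\sum_{s\le t}m_s,\qquad S_t=\sum_{s\le t}Y_s,\qquad W_t=S_t/N_t,\qquad D_t=W_t-W_{tK}\one .
\]
We drop the time index at $t=T-1$, writing $N,S,W,D$, with coordinates $N_k,S_k,W_k,D_k$. The target is $\tau=\eta'\mu$, where $\eta$ is chosen before the last batch from a fixed finite set of nonzero vectors.

\begin{as}[Overlap]\label{as:overlap}
For each $\theta$, $\max_{t,k}1/\Pi_{tk}=O_p(1)$.
\end{as}

For $x\in\R^K$ and $\Omega\in(0,\infty)^K$, let $Q_k(x,\Omega)$ be the probability that coordinate $k$ of a $\Norm(x,\diag\Omega)$ vector is the largest. Let $[x]_h$ round each coordinate to the nearest multiple of $h$, with $[x]_0=x$.

\begin{ex}[Gaussian Thompson sampling]\label{ex:ts}
Fix a working variance $\sigma_0^2>0$ and an exploration weight $\gamma\in[0,1)$. For $h=h_n\ge0$, set
\[
\Pi_{t+1}=\frac{\gamma}{K}\one+(1-\gamma)\,Q\Big(\sqrt n\,[D_t]_h,\ \sigma_0^2\Big/\sum_{s\le t}\Pi_s\Big).
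\]
With $h=\gamma=0$ this is the flat-prior rule in Section 3 of \citet{ca}. Adding a constant to all outcomes leaves it unchanged.
\end{ex}

\subsection{Validity and optimality}

Let $\cH$ be the $\sigma$-field generated by the first $T-1$ batches and $m_T$. We condition on a $\sigma$-field $\cG$ with $\sigma(\Pi_{1:T},\eta)\subset\cG\subset\cH$. The smallest choice is the one in \citet{ca}. Fix $\alpha\in(0,1)$, and write $z_a=\Phi^{-1}(a)$.

\begin{defn}\label{def:valid}
A sequence of confidence sets $\CS$ is \emph{valid given $\cG$} if, for every $\theta$,
\[
\E_\theta\big[\big(1-\alpha-\P_\theta(\tau\in\CS\mid\cG)\big)_+\big]\to0 .
\]
\end{defn}

This requirement is weak, which strengthens our lower bounds. It is pointwise in $\theta$, it lets the procedure use $p$ and the assignment rule, and it tolerates any failure on designs of vanishing probability.

We call $\xi_n$ \emph{conditionally standard normal} if the bounded Lipschitz distance between its law given $\cG$ and $\Norm(0,I)$ tends to zero in probability.

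\begin{defn}\label{def:opt}
An estimator $\hat\tau$ with standard error $v$ is \emph{optimal given $\cG$} if the following hold for every $\theta$. First, $(\hat\tau-\tau)/v$ is conditionally standard normal. Second, every $\CS$ that is valid given $\cG$ satisfies, for all $b\ne0$,
\begin{equation}\label{eq:envelope}
\limsup_{n\to\infty}\left\{\P_\theta\Big(\tau+\frac b{\sqrt n}\notin\CS\Big)-\E_\theta\,\Phi\Big(\frac{|b|}{\sqrt n\,v}-z_{1-\alpha}\Big)\right\}\le0 .
\end{equation}
\end{defn}

In all our results $\sqrt n\,v$ is $\cG$-measurable up to $o_p(1)$. The set $(-\infty,\hat\tau+z_{1-\alpha}v]$ is then valid and attains \eqref{eq:envelope} for all $\theta$ and $b>0$. Its mirror image does so for $b<0$. Replacing $\sigma$ in $v$ by a consistent estimate changes nothing.

\section{A lower bound for Thompson sampling}\label{sec:ts}

The last-batch estimator is $\eta'(Y_T/m_T)$, with standard error $\sigma(\sum_k\eta_k^2/m_{Tk})^{1/2}$.

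\begin{theorem}\label{thm:ts}
The last-batch estimator is optimal given $\cG$ in each of the following cases.
\begin{enumerate}
\item[(a)] The design is Example~\ref{ex:ts} with $h=0$, and $\cG=\sigma(\Pi_{1:T},\eta)$. In this case some function of $\Pi_{1:T}$ equals $(N,S)$ with probability tending to one.
\item[(b)] $K\ge3$, Assumption~\ref{as:overlap} holds, and $\cG=\sigma(\Pi_{1:T},\eta,N)$. The vector $\Pi_T$ is a function of $(N,S)$ that lies uniformly within $o(n^{-K/(2K-2)})$ of one of two rules: the plug-in rule $Q(\sqrt n\,W,\,nW(\one-W)/N)$, or the posterior probabilities that each arm is best under fixed independent Beta priors.
\end{enumerate}
\end{theorem}

Part (a) shows that the Gaussian model misstates what is available after conditioning. There, the probabilities reveal $K-1$ of the $K$ coordinates of $W$. With binary outcomes they reveal all $K$, together with the sample sizes. Part (b) conditions on more, but it needs neither a fixed working variance nor exact arithmetic. With three arms it applies to probabilities rounded with error $o(n^{-3/4})$.

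The theorem is consistent with the coverage results in Section 4 and Appendix B of \citet{ca}. The function of $\Pi_{1:T}$ that recovers $S$ changes with $n$ and oscillates rapidly, so a fixed continuous weight cannot detect it.

\section{Conditional inference with rounded contrasts}\label{sec:round}

A design has \emph{precision $h=h_n$} if each $\Pi_{t+1}$ is a function of $(m_s,[D_s]_h)_{s\le t}$, and $\eta$ is such a function for $t=T-1$. These functions may be discontinuous, vary with $n$, and be unknown to the analyst. They could describe a person who reads rounded treatment effects from a report. We condition on the \emph{record}
\[
\cR=\sigma\big(m_1,\dots,m_T,\ [D_1]_h,\dots,[D_{T-1}]_h\big).
\]
In Example~\ref{ex:ts}, $\cR=\sigma(\Pi_{1:T},m_{1:T})$ by Lemma~\ref{lem:Q}.

What the contrasts reveal depends on the arithmetic of the sample sizes. The next condition keeps the sample sizes from concentrating on a negligible fraction of their possible values.

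\begin{as}[Dispersion]\label{as:disp}
For each $\theta$, each $2\le t\le T-1$, and all nonrandom sets $\mathcal A_n\subset\Z^K$ with $o(n^d)$ elements, $\P_\theta(N_t\in\mathcal A_n)\to0$.
\end{as}

\begin{lemma}\label{lem:check}
Example~\ref{ex:ts} satisfies Assumption~\ref{as:overlap}. If $h=O(1/n)$, it also satisfies Assumption~\ref{as:disp}.
\end{lemma}

We now define three estimators. For $2\le t\le T-1$, let $\omega_t=N_tN_{t-1}/m_t$ and
\[
B_t=\frac{\omega_t'(W_t-W_{t-1})}{\omega_t'\one},\qquad B=\sum_{t=2}^{T-1}B_t,\qquad \rho=\sum_{t=2}^{T-1}\frac1{\omega_t'\one}.
\]
Thus $B$ measures how far the common level of the arm means moves after the first batch. Put
\[
L_1=\one'S,\quad a_1=(T-1)n;\qquad L_2=L_1+\frac B\rho,\quad a_2=a_1+\frac1\rho;\qquad L_3=0,\quad a_3=\infty .
\]
Treat $L_j$ as a measurement of $N'\mu$ with variance $\sigma^2a_j$, and combine it with the last batch by least squares:
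\begin{equation}\label{eq:est}
J_j=\diag(m_T)+\frac{NN'}{a_j},\qquad
\hat\tau_j=\eta'J_j^{-1}\Big(Y_T+\frac{L_j}{a_j}N\Big),\qquad
v_j^2=\sigma^2\eta'J_j^{-1}\eta .
\end{equation}
Since all arm variances tend to $\sigma^2$, $\hat\tau_1$ is the estimator of \citet{ca} up to $o_p(n^{-1/2})$. The estimator $\hat\tau_3$ is the last-batch estimator. The correction in $L_2$ is chosen so that, in the Gaussian model, $L_2$ is independent of the first batch given the counts and contrasts.

\begin{theorem}\label{thm:phase}
Consider a design of precision $h$ that satisfies Assumption~\ref{as:overlap}, and let $\cG=\cR$.
\begin{enumerate}
\item[(1)] If $n^{-1}\ll h\ll n^{-1/2}$, then $\hat\tau_1$ is optimal.
\item[(2)] If $h_n^\star\ll h\ll n^{-1}$ and Assumption~\ref{as:disp} holds, then $(\hat\tau_2-\tau)/v_2$ is conditionally standard normal. If also $K\ge3$, then $\hat\tau_2$ is optimal.
\item[(3)] If $0\le h\ll h_n^\star$ and Assumption~\ref{as:disp} holds, then $\hat\tau_3$ is optimal.
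\end{enumerate}
\end{theorem}

We refer to these cases as regimes 1, 2, and 3. The middle regime exists because the first batch is balanced. Its sample sizes differ by only $O_p(\sqrt n)$, and for $K\ge3$ this exposes its level as soon as $nh\to0$. Dispersed sample sizes hide the later levels until $h$ reaches $h_n^\star$.

The Sherman--Morrison formula gives
\[
v_3^2-v_j^2=\sigma^2\,\frac{\big(\sum_k\eta_kN_k/m_{Tk}\big)^2}{a_j+\sum_kN_k^2/m_{Tk}} .
\]
If $\eta$ has nonnegative entries, as for a single arm mean, then $n(v_3^2-v_2^2)$ is bounded away from zero in probability. The last-batch bound is therefore beaten throughout regime 2. This shows that the rate $h_n^\star$ in part (3) cannot be raised, for any $K\ge2$.

\subsection{Coverage of the Gaussian leftover interval}

We can also describe what happens if $\hat\tau_1$ is used outside regime 1.

\begin{cor}\label{cor:cover}
Take the design in Example~\ref{ex:ts} and a nonrandom $\eta$. Let $j=3$ in the setting of Theorem~\ref{thm:ts}(a) or Theorem~\ref{thm:phase}(3), and let $j=2$ in the setting of Theorem~\ref{thm:phase}(2) with $K\ge3$. With $z=z_{1-\alpha/2}$,
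\[
\P_\theta\big(|\hat\tau_1-\tau|\le zv_1\mid\cG\big)\ \xrightarrow{\ d\ }\
\Phi\Big(\frac{z-\sqrt{1-r^2}\,G}{r}\Big)-\Phi\Big(\frac{-z-\sqrt{1-r^2}\,G}{r}\Big).
\]
Here $r\in(0,1]$ is the limit in distribution of $r_n=(\eta'J_1^{-1}J_jJ_1^{-1}\eta/\eta'J_1^{-1}\eta)^{1/2}$, and $G$ is standard normal and independent of $r$. If $\eta$ has nonnegative entries, then $r<1$ almost surely. In that case the limit falls below any positive number with positive probability.
\end{cor}

The size of the distortion depends on the target. Take $K=3$, $T=4$, $j=3$, and equal realized allocations. For one arm mean, $r^2=11/12$, and a nominal $95\%$ interval has conditional coverage of about $92\%$ at $|G|=2$. For the average of the arm means, where the Gaussian gain is largest, $r^2=1/4$ and the corresponding figure is about $68\%$.

\section{Conclusion}

With binary outcomes, location-invariance alone does not leave information in the early batches. What remains depends on how precisely the design reads the contrasts. An experimenter who wants the guarantee of \citet{ca} given the realized design can obtain it in our setting by rounding the contrasts, for instance to multiples of $n^{-3/4}$. This is negligible relative to their sampling error. We have not determined the optimal procedure at the boundary rates $h\asymp1/n$ and $h\asymp h_n^\star$, or in regime 2 with two arms. We also have not treated adaptive stopping.

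\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Preliminaries}

We write $|x|$ for the maximum norm of a vector and $\|x\|$ for the distance from a real number to $\Z$. We often restrict attention to an event indexed by a constant $R$, whose probability is arbitrarily close to one for large $R$ and all large $n$. Constants $c,C$ may depend on $R$ and other fixed quantities, but not on $n$.

Martingale variance bounds give $m_t=n\Pi_t+O_p(\sqrt n)$ and $S_t-N_t\mu=O_p(\sqrt n)$. As $N_t\ge m_1$, it follows that $\sqrt n(W_t-p\one)=O_p(1)$. We use three standard bounds. A binomial law with variance at least $cn$ has atoms of size $O(n^{-1/2})$. A multinomial law with $n$ trials and $K$ probabilities at least $c$ has atoms of size $O(n^{-d/2})$. A positive integer at most $Tn$ has $n^{o(1)}$ divisors.

Fix $\theta$. Call a sequence \emph{known} if it is tight and differs from a $\cG$-measurable sequence by $o_p(1)$. For example, $m_t/n$ is known. Conditional standard normality is preserved by $o_p(1)$ perturbations and by inner products with known unit vectors. It is equivalent to $\E[f(\xi_n)\mid\cG]\to\E f(G)$ in $L^1$ for each bounded Lipschitz $f$, where $G\sim\Norm(0,I)$. Hence it also passes to smaller $\sigma$-fields.

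Define
\[
U_j=Y_T-m_T\mu+\frac{L_j-N'\mu}{a_j}N,\qquad\text{so that}\qquad \hat\tau_j-\tau=\eta'J_j^{-1}U_j .
\]

The next lemma is a smooth form of the inversion of \citet{hm}, which \citet{ca} also use.

\begin{lemma}\label{lem:Q}
On $\{x_K=0\}$, the map $x\mapsto Q(x,\Omega)$ is injective. Its inverse $\psi(\pi,\Omega)$ is jointly smooth on a relatively open domain. On compact sets, $|Q(x,\Omega)-Q(y,\Omega)|\ge c|x-y|$.
\end{lemma}

\begin{proof}
Let $f_k$ and $F_k$ be the density and distribution function of $\Norm(x_k,\Omega_k)$. Then $Q_k=\int f_k\prod_{l\ne k}F_l$, and $\partial Q_k/\partial x_l=-\int f_kf_l\prod_{i\ne k,l}F_i$ for $l\ne k$. So the Jacobian is symmetric, with negative off-diagonal entries and zero row sums. Its quadratic form is therefore positive definite on $\{x_K=0\}$. Integrating along a segment gives $(x-y)'(Q(x,\Omega)-Q(y,\Omega))\ge c|x-y|^2$ on compact sets. The inverse function theorem gives the rest.
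\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:check}]
We have $|[D_t]_h|\le2|D_t|$, and the entries of $\sum_{s\le t}\Pi_s$ lie in $[1/K,T]$. Since $Q$ is positive and continuous, overlap follows.

For dispersion, fix $t\ge2$ and let $E$ be the event
\[
\min_km_{t-1,k}\ge n/R,\qquad \sqrt n\,|D_{t-1}|\le R,\qquad |m_t-n\Pi_t|\le R\sqrt n .
\]
Condition on the first $t-2$ batches and on $m_{t-1}$. This fixes $N_{t-1}$ and $\Pi_{1:t-1}$. For $y\in\Z^K$, the event $E\cap\{N_t=y\}$ puts $\Pi_t$ within $R/\sqrt n$ of a fixed point. By Lemma~\ref{lem:Q} and $h=O(1/n)$, it confines $D_{t-1}$ to a set of diameter $C/n$. Given $S_{t-1,K}$, that leaves $O(1)$ values for each other coordinate of $S_{t-1}$, an event of probability $O(n^{-d/2})$. Given such an outcome, $m_t=y-N_{t-1}$ has probability $O(n^{-d/2})$. Thus $\P(E\cap\{N_t=y\})\le Cn^{-d}$ for all $y$. Sum over $y\in\mathcal A_n$.
\end{proof}

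\subsection{The power envelope}

\begin{lemma}\label{lem:power}
Let Assumption~\ref{as:overlap} hold. Suppose that, for every $\theta$,
\begin{enumerate}
\item[(i)] $\sigma^{-1}J_j^{-1/2}U_j$ is conditionally standard normal, and
\item[(ii)] $(S_T-N_T\mu-U_j)/\sqrt n$ is known.
\end{enumerate}
Then $\hat\tau_j$ is optimal given $\cG$. Condition (i) alone makes $(\hat\tau_j-\tau)/v_j$ conditionally standard normal.
\end{lemma}

\begin{proof}
Drop the index $j$. The matrix $J/n$ is known and has a tight inverse, so we may replace it by a $\cG$-measurable version. The last claim then follows by taking an inner product in (i).

Fix $g\in\R^K\setminus\{0\}$ and let $\Lambda=d\P_{\theta+g}/d\P_\theta$. The assignment probabilities cancel from this ratio. Conditioning unit by unit gives $\E_\theta\Lambda^2\le(1+C/n)^{Tn}=O(1)$. A Taylor expansion and (ii) give
\[
\log\Lambda=\frac{g'(S_T-N_T\mu)}{\sigma^2\sqrt n}-\sum_k\frac{g_k^2N_{Tk}}{2\sigma^2n}+o_p(1)
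=A+\zeta\xi-\frac{\zeta^2}2+o_p(1).
\]
Here $A$ is tight and $\cG$-measurable, $\zeta=\zeta(g)=(g'Jg/(\sigma^2n))^{1/2}$, and $\xi=g'U/(\sigma^2g'Jg)^{1/2}$ is conditionally standard normal.

Let $E\in\cG$ be an event on which $\eta'g=b$ and $|A|+\zeta\le R$. Let $\varphi$ be the indicator of $\tau+b/\sqrt n\notin\CS$. With $z=z_{1-\alpha}$, put
\[
V=e^{\zeta z-\zeta^2/2-A}\Lambda=\exp\{\zeta(\xi+z-\zeta)+o_p(1)\}.
\]
On $E$, the point $\tau+b/\sqrt n$ is the true target under $\theta+g$. Validity at $\theta+g$ therefore gives $\E_\theta[1_EV(\varphi-\alpha)]\le o(1)$. We also have the pointwise inequality
\[
\varphi\le V(\varphi-\alpha)+\alpha V+(1-V)_+ .
\]
For constant $\zeta$ and $V_0=e^{\zeta(G+z-\zeta)}$, direct integration gives $\E[\alpha V_0+(1-V_0)_+]=\Phi(\zeta-z)$. The variable $1_EV$ is bounded in $L^2$, so conditional normality yields
\begin{equation}\label{eq:cell}
\E_\theta[1_E\varphi]\le\E_\theta[1_E\Phi(\zeta(g)-z)]+o(1).
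\end{equation}

The vector $g^*=bJ^{-1}\eta/\eta'J^{-1}\eta$ is tight and $\cG$-measurable. It satisfies $\eta'g^*=b$ and $\zeta(g^*)=|b|/(\sqrt n\,v)$. Fix $\delta>0$, and recall that $\eta$ takes finitely many values. Outside an event of probability at most $\delta$, we can partition the sample space into a fixed finite number of events $E_i\in\cG$ with the following property. Each $E_i$ is of the above type for a vector $g_i$ that does not depend on $n$, and $|\zeta(g_i)-\zeta(g^*)|\le\delta$ on $E_i$. Summing \eqref{eq:cell} over $i$ and letting $\delta\to0$ proves \eqref{eq:envelope}.
\end{proof}

For $j=3$, condition (i) holds given $\cH$ by the central limit theorem, and hence given $\cG$. Moreover $S_T-N_T\mu-U_3=N(W-\mu)$. So, under Assumption~\ref{as:overlap},
\begin{equation}\label{eq:suffices}
\hat\tau_3\text{ is optimal whenever }\sqrt n(W-p\one)\text{ is known for every }\theta .
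\end{equation}

\subsection{Recovering the success totals}

Suppose that we observe $N_t$ and some function of $(N_t,S_t)$. Among the success vectors consistent with this observation, let $\hat S_t$ minimize $|\hat S_t/N_t-p\one|$, with a fixed rule for ties. Put
\[
\hat W_t=\hat S_t/N_t,\qquad x=\hat S_t-S_t\in\Z^K,\qquad q=\one'x,\qquad M=tn .
\]
We restrict to $\sqrt n|W_t-p\one|\le R$. Then $\hat W_t$ obeys the same bound. The number $q/M$ is the $N_t$-weighted average of the coordinates of $\hat W_t-W_t=x/N_t$, so $|q/M|\le2R/\sqrt n$.

If the observed function is $[D_t]_h$, these coordinates differ from one another by at most $2h$. Hence
\begin{equation}\label{eq:dio}
|x_k-qN_{tk}/M|\le2hM\qquad\text{for all }k .
\end{equation}

\begin{lemma}\label{lem:decode}
Let the observed function be $[D_t]_h$.
\begin{enumerate}
\item[(a)] If $h\ll h_n^\star$ and Assumption~\ref{as:disp} holds, then $\P_\theta(\hat S_{T-1}=S_{T-1})\to1$.
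\item[(b)] If $h\ll1/n$ and $K\ge3$, then $\sqrt n(\hat W_t-W_t)=o_p(1)$ for $t=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For large $n$ we have $2hM<1$, so by \eqref{eq:dio}, $x\ne0$ forces $q\ne0$. An error therefore requires an integer $1\le q\le C\sqrt n$ with $\|qN_k/M\|\le2hM$ for all $k$. We count the vectors $N$ for which such a $q$ exists.

Fix $q$ and let $e=\gcd(q,M)$. As $N_k$ runs through the residues modulo $M$, the product $qN_k$ hits each multiple of $e$ exactly $e$ times. So at most $4hM^2+e$ residues qualify. The vector $N$ is determined by its first $d$ coordinates. The count is thus at most a constant times
\[
\sqrt n\,(hn^2)^d+\sum_{e\mid M,\ e\le C\sqrt n}\frac{\sqrt n}{e}\,e^d
\ \le\ n^d(h/h_n^\star)^d+n^{d/2+o(1)}=o(n^d).
\]
Assumption~\ref{as:disp} completes the argument.

(b) Here $M=n$. Let $\ell=q/\sqrt n$ and $Z_k=(m_{1k}-m_{1K})/\sqrt n$ for $k=1,2$. By \eqref{eq:dio}, $\sqrt n(\hat W_t-W_t)=\ell\one+o_p(1)$, and $\|\ell Z_k\|\le4hn$ for $k=1,2$. Fix $\kappa\in(0,2R)$ and define
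\[
F(z_1,z_2)=\min_{\kappa\le|\ell|\le2R}\big(\|\ell z_1\|+\|\ell z_2\|\big).
\]
This function is continuous, and it vanishes only if $z_1$ and $z_2$ are linearly dependent over $\mathbb Q$. Since $K\ge3$, the pair $(Z_1,Z_2)$ has a nondegenerate normal limit, at which $F>0$ almost surely. Therefore $\P(F(Z_1,Z_2)\le8hn)\to0$, and $|\ell|<\kappa$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}(a)]
By Lemma~\ref{lem:Q}, $\Pi_{1:T}$ determines $D$. We show that it also determines $N$ with probability tending to one. Lemmas~\ref{lem:check} and \ref{lem:decode}(a) then recover $S$, and \eqref{eq:suffices} applies.

For $k\ne l$, the denominator of $W_k-W_l$ in lowest terms is $N_kN_l/e_{kl}$, where
\[
e_{kl}=\gcd(S_kN_l-S_lN_k,\,N_kN_l)\le\gcd(S_k,N_k)\gcd(S_l,N_l)\gcd(N_k,N_l)^2 .
\]
Let $X$ be an integer shift of a binomial variable with variance at least $cn$. Unimodality gives $\P(e\text{ divides }X)\le1/e+Cn^{-1/2}$ for each $e\ge1$. Summing over the divisors of an integer $1\le i\le Tn$,
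\[
\P\big(\gcd(X,i)>n^{1/10}\big)\le n^{-1/10+o(1)} .
\]
Condition on the first $T-2$ batches. Apply this bound to $X=S_k$ and $i=N_k$, given $N$. Apply it also to $X=N_k$ and $i=N_k+N_l$, given $N_k+N_l$. Overlap supplies the variance condition in both cases. We conclude that $e_{kl}\le n^{2/5}$ with probability tending to one.

The vector $\bar N=n\sum_{t<T}\Pi_t$ satisfies $\bar N_k/N_k=1+O_p(n^{-1/2})$. Dividing $\bar N_k\bar N_l$ by the observed denominator thus gives $e_{kl}+o_p(1)$. Rounding recovers $e_{kl}$, and hence $N_kN_l$.

For $K\ge3$, these pairwise products determine $N$. For $K=2$, the product and the sum $(T-1)n$ determine $N$ up to the order of its coordinates. By dispersion, the two coordinates differ by more than $n^{3/4}$ with probability tending to one, so $\bar N$ gives their order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}(b)]
Let $w=\sqrt n(W-p\one)$ and $\nu=N/n$. Let $\delta_n$ be the larger of $1/n$ and the approximation error in the statement, and put $\epsilon=\sqrt n\,\delta_n$. Since $K\ge3$, we have $n^{-1/2}\le\epsilon\ll n^{-1/(2d)}$.

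\emph{Step 1: expansion of the rule.} For a smooth function $F$, uniformly on compact subsets of $\R^K\times(0,\infty)^K$,
\begin{equation}\label{eq:expand}
\Pi_T=Q(w,\sigma^2/\nu)+n^{-1/2}F(w,\nu)+O(\delta_n).
\end{equation}
For the plug-in rule this is Taylor's theorem. For the Beta rule, on $|y|\le\log n$, the posterior density of $y=\sqrt n(\mu_k-p)$ is proportional to
\[
\exp\Big\{-\frac{\nu_k(y-w_k)^2}{2\sigma^2}+\frac{P_k(y)}{\sqrt n}+O\Big(\frac{1+y^4}{n}\Big)\Big\},
\]
where $P_k$ is a polynomial of degree at most three with coefficients smooth in $(w_k,\nu_k)$. By log-concavity, the remaining mass is $o(1/n)$. Up to $O(1/n)$ in $L^1$, the posterior density is thus the normal density times $1+n^{-1/2}(P_k-\bar P_k)$, where $\bar P_k$ is the normal mean of $P_k$. Integrating the product of these densities over the region where a given arm is best proves \eqref{eq:expand}.

\emph{Step 2: an equation for the error.} Construct $\hat S$ with $\Pi_T$ as the observed function. Let $\hat w=\sqrt n(\hat W-p\one)$, and let $\ell=\sqrt n\,q/M$ be the weighted average of $\hat w-w$. Applying $\psi$ to \eqref{eq:expand} gives, for a smooth $\Psi$,
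\[
\psi(\Pi_T,\sigma^2/\nu)=w-w_K\one+n^{-1/2}\Psi(w,\nu)+O(\delta_n).
\]
The same equation holds with $\hat w$ in place of $w$. Subtracting the two shows that $\hat w=w+\ell\one+O(n^{-1/2})$. We may therefore replace $\Psi(\hat w,\nu)$ by $\Psi(w+\ell\one,\nu)$ within the error $O(\delta_n)$. Now center the difference at its weighted average, and multiply coordinate $k$ by $N_k/\sqrt n$. For smooth functions $f_k$, we obtain
\begin{equation}\label{eq:inhom}
x_k=\frac{\ell N_k}{\sqrt n}+f_k(w,\ell,\nu)+O(\epsilon),\qquad x_k\in\Z .
\end{equation}

\emph{Step 3: counting.} Condition on the first $T-2$ batches. Restrict to $\min_k\Pi_{T-1,k}\ge1/R$, $|w|\le R$, and $|m_{T-1}-n\Pi_{T-1}|\le R\sqrt n$. Each remaining value of $(N,S)$ has probability $O(n^{-d/2-K/2})$, and $\nu$ varies by $O(n^{-1/2})$.

Fix $\kappa>0$. Cover the range of $w$ by $O(n^{K/2})$ cubes of side $n^{-1/2}$. Choose a cube and one of the $O(\sqrt n)$ possible values of $\ell$ with $\kappa\le|\ell|\le2R$. Each $f_k$ is then constant up to $O(\epsilon)$. As $N_k$ runs through its range, $\ell N_k/\sqrt n$ crosses a bounded distance in steps of size at least $\kappa/\sqrt n$. So \eqref{eq:inhom} leaves $O(\epsilon\sqrt n)$ values for each of the first $d$ coordinates of $N$. For each $N$, only $O(1)$ vectors $S$ put $w$ in the cube. The probability that $|\ell|\ge\kappa$ is therefore at most
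\[
C\,n^{K/2}\cdot n^{1/2}\cdot(\epsilon\sqrt n)^d\cdot n^{-d/2-K/2}=C\sqrt n\,\epsilon^d\to0 .
\]
Hence $\hat w-w=o_p(1)$, and \eqref{eq:suffices} applies.
\end{proof}

\subsection{The Gaussian comparison experiment}

Run the same design of precision $h$ with $\Norm(\mu_k,\sigma^2)$ outcomes, extending the rule arbitrarily to records that binary data cannot produce. Let $u_t=W_{tK}-\mu_K$, and put
\[
\Gamma=\frac{L_1-N'\mu}{a_1}-B .
\]
The conclusion about $U_1$ in the next lemma is essentially the leftover theorem of \citet{ca}.

\begin{lemma}\label{lem:gauss}
In the Gaussian experiment, condition on $D_{1:T-1}$ and on positive values of $m_{1:T}$. Then $L_1$, $B$, and $Y_T$ are independent, with
\[
L_1\sim\Norm(N'\mu,\sigma^2a_1),\qquad B\sim\Norm(0,\sigma^2\rho),\qquad Y_T\sim\Norm(m_T\mu,\sigma^2\diag m_T).
\]
In particular $U_1\sim\Norm(0,\sigma^2J_1)$. If we also condition on the first batch, then $U_2\sim\Norm(0,\sigma^2J_2)$. This last statement holds whatever the outcome law in the first batch.
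\end{lemma}

\begin{proof}
The claim about $Y_T$ is immediate. In the joint density of the counts and the earlier batch totals, the assignment factors depend only on the conditioning variables. The remaining exponent is $-1/(2\sigma^2)$ times
\[
\sum_{t<T}\sum_k\frac{(Y_{tk}-m_{tk}\mu_k)^2}{m_{tk}}
=\sum_kN_k(W_k-\mu_k)^2+\sum_{t=2}^{T-1}\sum_k\omega_{tk}(W_{tk}-W_{t-1,k})^2 ,
\]
by the usual updating identity for sums of squares. With the contrasts fixed, the free variables are $u_1,\dots,u_{T-1}$. As a function of these, the right side equals a constant plus
\[
\frac{(L_1-N'\mu)^2}{a_1}+\sum_{t=2}^{T-1}(\omega_t'\one)B_t^2 .
\]
Up to constants, $L_1/a_1$ is $u_{T-1}$ and $B_t$ is $u_t-u_{t-1}$. So $(L_1,B_2,\dots,B_{T-1})$ is an invertible affine function of the free variables, and the stated laws follow.

Up to a constant, $\Gamma$ is $u_1$. Conditioning on the first batch thus amounts to conditioning on $\Gamma$. We have $\operatorname{Cov}(L_2,\Gamma)=\sigma^2-\sigma^2=0$ and $\operatorname{Var}(L_2)=\sigma^2a_2$, which gives the law of $U_2$. For each fixed value of the first batch, the conditional density of $u_2,\dots,u_{T-1}$ is proportional to the same Gaussian function with $u_1$ held fixed. The law of the first batch therefore plays no role.
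\end{proof}

\subsection{Coupling binary and Gaussian outcomes}

In this subsection $0<h\ll n^{-1/2}$, and $N$ denotes a generic vector of positive counts. Define the linear map
\[
A_Nx=\Big(\frac1h\Big(\frac{x_k}{N_k}-\frac{x_K}{N_K}\Big)_{k<K},\ \sqrt n\,\frac{x_K}{N_K}\Big).
\]
It sends success totals to contrasts in units of $h$ and to a level in units of $n^{-1/2}$. Its inverse is given by $x_k=N_k(hz_k+z_K/\sqrt n)$ for $k<K$ and $x_K=N_Kz_K/\sqrt n$. So $A_N^{-1}$ has norm $O(\sqrt n)$, and the dual of the lattice $A_N\Z^K$ consists of the vectors
\[
\big((hN_ky_k)_{k<K},\ y'N/\sqrt n\big),\qquad y\in\Z^K .
\]
Let $\lambda(N)$ be the Euclidean length of the shortest nonzero dual vector.

We use the transference theorem of \citet{ban}: for a full-rank lattice in $\R^K$, the covering radius times the length of the shortest nonzero dual vector is at most $K/2$. The principle that a lattice law looks continuous when the dual has no short vectors is familiar from \citet{mr}.

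\begin{lemma}\label{lem:dual}
In regime 1, $\lambda(N_t)\to\infty$ in probability for $1\le t\le T-1$. In regime 2, the same holds for $2\le t\le T-1$.
\end{lemma}

\begin{proof}
We may restrict to counts of at least $cn$. If $y_k\ne0$ for some $k<K$, the dual vector has length at least $cnh$. Any other nonzero dual vector has length at least $c\sqrt n$. This settles regime 1.

In regime 2, put $\epsilon=nh$, so that $n^{-1/(2d)}\ll\epsilon\ll1$. We count the vectors $N$ with $\one'N=tn$ and $\lambda(N)\le R$. For each of them there is $y\ne0$ with $|y_k|\le C/\epsilon$ for $k<K$ and
\[
|y'N|=\Big|y_K\,tn+\sum_{k<K}(y_k-y_K)N_k\Big|\le R\sqrt n .
\]
This forces $|y_K|\le C/\epsilon$ as well. Let $i=\max_k|y_k-y_K|\le C/\epsilon$. For large $n$, the display rules out $i=0$ and gives $|y_K|\le i+1$. There are thus $O(i^d)$ vectors $y$ for each $i$.

Given $y$, fix all of the first $d$ coordinates of $N$ except one with $|y_k-y_K|=i$. That coordinate has at most $2R\sqrt n/i+1\le C\sqrt n/i$ possible values. The total count is at most
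\[
C\sum_{i\le C/\epsilon}i^d\,n^{d-1}\frac{\sqrt n}{i}\le Cn^{d-1/2}\epsilon^{-d}=o(n^d).
\]
Now apply Assumption~\ref{as:disp}.
\end{proof}

\begin{lemma}\label{lem:couple}
Take nonrandom sequences with $cn\le m_k\le N_k\le Tn$, $\lambda(N)\to\infty$, and $s-s^*=o(\sqrt n)$. Let $Y$ and $Y^*$ have independent $\mathrm{Bin}(m_k,\mu_k)$ and $\Norm(m_k\mu_k,m_k\sigma^2)$ coordinates, respectively. They can be coupled so that $(s+Y)-(s^*+Y^*)=o_p(\sqrt n)$ and so that, with probability tending to one, $(s+Y)/N$ and $(s^*+Y^*)/N$ have the same rounded contrasts.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the Voronoi cell of $A_N\Z^K$ at the origin. By transference, its diameter tends to zero. The set $A_N^{-1}\mathcal V$ is a fundamental domain for $\Z^K$. It contains the origin, has volume one, and has diameter $o(\sqrt n)$.

Let $\Xi$ be uniform on this set and independent of $Y$. The density of $Y+\Xi$ equals $\P(Y=y)$ on the translate of the domain by $y\in\Z^K$. By the de Moivre--Laplace local limit theorem, the density of $(Y+\Xi-m\mu)/(\sigma\sqrt m)$ converges pointwise to the standard normal density. By Scheff\'e's lemma, the total variation distance between $Y+\Xi$ and $Y^*$ tends to zero. Shifting $Y^*$ by $s^*-s$ changes its law by $o(1)$ in total variation.

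A maximal coupling therefore makes $s+Y+\Xi=s^*+Y^*$ with probability tending to one. This gives the first claim. On the same event, $A_N(s+Y)$ and $A_N(s^*+Y^*)$ differ by $o(1)$. The rounded contrasts can then differ only if one of the first $d$ coordinates of $A_N(s^*+Y^*)$ is within $o(1)$ of $\Z+\frac12$. These coordinates are normal with variances bounded away from zero, so this has probability $o(1)$.
\end{proof}

\subsection{The three regimes}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Part (3) follows from Lemma~\ref{lem:decode}(a) and \eqref{eq:suffices}. For $j=1,2$ we check the two conditions of Lemma~\ref{lem:power} in regime $j$.

\emph{Condition (i).} Build a starred experiment with the same design. Its outcomes are Gaussian, except that for $j=2$ it shares the first batch of the binary experiment. We couple the experiments so that, after each batch $t$, their records agree with probability tending to one and $S_t-S_t^*=o_p(\sqrt n)$.

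This holds trivially at $t=j-1$. Suppose that it holds at $t-1$. When the records agree, so do the assignment probabilities, and we draw the same $m_t$ in both experiments. For $t<T$, we couple the batch totals conditionally on the past and on $m_t$, using Lemma~\ref{lem:couple} with $s=S_{t-1}$, $s^*=S_{t-1}^*$, and counts $m_t,N_t$. Its hypotheses hold in probability, by overlap, Lemma~\ref{lem:dual}, and the induction hypothesis. Since the lemma covers every nonrandom sequence satisfying them, its conclusion holds for these random inputs too. For $t=T$ no contrast enters the record, and the central limit theorem supplies a coupling with $Y_T-Y_T^*=o_p(\sqrt n)$.

The vector $\xi=\sigma^{-1}J_j^{-1/2}U_j$ is linear in the variables $(S_t-N_t\mu)/\sqrt n$. Its coefficients are tight and depend only on the counts. Hence $\xi-\xi^*=o_p(1)$. By Lemma~\ref{lem:gauss}, $\xi^*$ is exactly standard normal given the starred record, whenever all counts are positive.

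Let $f$ be bounded and Lipschitz. Let $e$ be any function of the record with $|e|\le1$, and let $e^*$ be its value at the starred record. Uniformly in $e$,
\[
\E\big[e\,(f(\xi)-\E f(G))\big]=\E\big[e^*(f(\xi^*)-\E f(G))\big]+o(1)=o(1).
\]
Taking $e$ to be the sign of $\E[f(\xi)\mid\cR]-\E f(G)$ proves (i).

\emph{Condition (ii).} Write $\equiv$ for equality up to $n^{-1/2}$ times a known sequence. Since $\sqrt n\,h\to0$, we have $W_t-\mu\equiv u_t\one$ for $t<T$. It follows that $B\equiv u_{T-1}-u_1$, and that
\[
\frac{L_1-N'\mu}{a_1}\equiv u_{T-1},\qquad
\frac{L_2-N'\mu}{a_2}\equiv u_{T-1}-\frac{u_1}{\rho a_2},
\]
where $\rho a_2\ge1$ is $\cR$-measurable. Now
\[
\frac{S_T-N_T\mu-U_j}{\sqrt n}=\frac Nn\cdot\sqrt n\Big(W-\mu-\frac{L_j-N'\mu}{a_j}\one\Big).
\]
For $j=1$ the right side is known. For $j=2$ it is known provided that $\sqrt n\,u_1$ is. When $K\ge3$, this follows from Lemma~\ref{lem:decode}(b).
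\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
Write $(\hat\tau_1-\tau)/v_1=\beta_n+r_n\xi_n$, where
\[
\beta_n=\frac{\eta'J_1^{-1}(U_1-U_j)}{v_1},\qquad \xi_n=\frac{\eta'J_1^{-1}U_j}{r_nv_1}.
\]
Condition (i) of Lemma~\ref{lem:power} makes $\xi_n$ conditionally standard normal. The sequence $r_n$ is known and bounded away from zero in probability. The sequence $\beta_n$ is also known. For $j=3$ this holds because $\sqrt n(W-\mu)$ is known. For $j=2$, the preceding proof gives condition (ii) for both $U_1$ and $U_2$. The conditional coverage is therefore
\[
\Phi\big((z-\beta_n)/r_n\big)-\Phi\big((-z-\beta_n)/r_n\big)+o_p(1).
\]

It remains to find the joint limit of $(r_n,\beta_n)$. The function $Q$ is continuous, and $\sqrt n\,h\to0$. Applying the central limit theorem batch by batch, $(m_t/n,(Y_t-m_t\mu)/\sqrt n)_{t\le T}$ converges in distribution to its counterpart in the Gaussian experiment with $h=0$ and $m_t=n\Pi_t$. The proof of Lemma~\ref{lem:gauss} applies unchanged to that experiment. We have
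\[
U_1-U_3=\frac{L_1-N'\mu}{a_1}N,\qquad U_1-U_2=\frac{\Gamma}{\rho a_2}N .
\]
Given the counts, $U_1-U_j$ is thus centered normal with covariance $\sigma^2(1/a_1-1/a_j)NN'=\sigma^2(J_1-J_j)$. So the limit of $\beta_n$ is $\Norm(0,1-r^2)$ given $r$.

Finally,
\[
1-r_n^2=\Big(\frac1{a_1}-\frac1{a_j}\Big)\frac{(N'J_1^{-1}\eta)^2}{\eta'J_1^{-1}\eta},
\]
and $N'J_1^{-1}\eta$ is a positive multiple of $\sum_k\eta_kN_k/m_{Tk}$. The limiting assignment probabilities are positive almost surely. Hence $r<1$ almost surely when $\eta$ is nonzero with nonnegative entries.
\end{proof}

\end{document}
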